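# MINIMAX RANK LAWS FOR LOGIT CORRECTIONS OF SEQUENCE MODELS UNDER PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record of verdict frequencies can show that an autoregressive model needs revision. We determine the rank a correction of its logits needs in order to improve the log score in every world that fits the record. Fix distinct positive laws for the predicted and recorded verdicts. Suppose that, after each prefix, the expected verdict score is affine in $d$ features of the next token. In the worst case over such models, with vocabularies of any size, a gain that does not vanish with the length $T$ is possible exactly from rank $d(d+3)/2$ on. Under a trust budget $b\le1$ and an audit budget $\beta\le1$, and for $T\ge3$, ranks from $d$ up to this threshold give gain of order $\min\{b^{1/2},\beta^{1/4},1/T\}$. For $k\ge2$, ranks from $\binom{d+k}{k}-1$ up to the next such number give order $\min\{b^{1/2},\beta^{1/(2k+2)}\}$, whatever the length. For a single model with a binary verdict and sufficiently varied prefixes, a Hilbert function sets the thresholds at small budgets. For large $d$, a fixed gain at a small audit $\beta\ge e^{-\sqrt d}$ needs worst case rank $d^{\Theta(\log(1/\beta))}$. Nearly optimal conditioning on an event of probability at least $1/d$ can need rank $\exp(\Omega(\sqrt{d/\log d}))$. All results concern representation by logit corrections, not training.

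## 1 INTRODUCTION

A language model writes programs, and a checker marks each as passing or failing. Four in ten of the model's programs pass. A record of the source that the model should predict contains no programs, but it shows that seven in ten pass. Jeffrey's update (Jeffrey, 1990) responds by scaling all passing programs up and all failing programs down. It improves the log score whichever programs the source writes. The model, however, produces one token at a time, and a low rank adapter can move its logits only inside a small subspace. How large must that subspace be?

Anonymous (2026) gave this question a precise form. A revision is scored by its worst world gain. A trust budget bounds its distance from the reference, and an audit budget bounds its distance from a Jeffrey update. That paper derives rank thresholds from the singular value orders of a prescribed displacement in a one step module. It realizes them in one designed network, where a perturbation destroys them, and it leaves a general rank law open.

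We give such a law for logit corrections of sequence models. Its only structural parameter is the *value rank* $d$, the number of token features needed to express the expected verdict score. No displacement is prescribed, and the reference model is otherwise arbitrary. Our contributions follow.

- **A threshold for long sequences** (Section 3). Rank $d$ reproduces Jeffrey's update to first order, yet its worst case gain decays like $1/T$. So does that of every larger rank below $d(d+3)/2$. At that rank the dependence on length disappears. The construction uses a concave potential for the value martingale. The converse applies the Borsuk–Ulam theorem to the adapter's features.
- **The frontier at every rank** (Sections 3 and 4). Theorem 3.1 determines the minimax gain up to constant factors (Table 1). For an individual model with a binary verdict and sufficiently varied prefixes, Theorem 4.1 replaces the binomial thresholds by a Hilbert function.
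- **The price of precision in high dimension** (Section 5). For a fixed gain, we determine the logarithm of the worst case rank up to a constant factor, jointly in $d$ and $\beta$. The rank is not polynomial in $d$ and $1/\beta$, and this lower bound applies to softmax networks of any depth. For rare verdicts, a constant loss can already require stretched exponential rank.

Table 1: Minimax gain for fixed verdict laws, with $N_k=\binom{d+k}{k}-1$. Theorem 3.1 gives the ranges and the dependence of the constants.

| Correction rank | Order of the gain |
|---|---|
| $\rho<d$ | $0$, once $T$ exceeds a constant |
| $d\le\rho<N_2=d(d+3)/2$ | $\min\{b^{1/2},\beta^{1/4},1/T\}$ |
| $N_k\le\rho<N_{k+1}$, $k\ge2$ | $\min\{b^{1/2},\beta^{1/(2k+2)}\}$ |

Several tools are inherited (Appendix A). That a logarithm raises matrix rank is the softmax bottleneck (Yang et al., 2018). Polynomial approximation of entrywise functions is standard (Alon, 2009), and grouping singular values by degree is familiar from flat kernel limits (Barthelmé & Usevich, 2021). Section 5 uses the Fourier lifting of Sherstov (2011). Our additions are a correction whose guarantee holds on every sequence at every length, the exact rank at which this becomes possible, and the matching frontiers.

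## 2 THE REVISION PROBLEM FOR A SEQUENCE MODEL

A *model* consists of finite alphabets $\Sigma_1,\dots,\Sigma_T$, a positive law $p_0$ on $\Omega=\prod_i\Sigma_i$, and a verdict $Y:\Omega\to\mathcal Y$ with finitely many values. Let $w$ be the law of $Y$ under $p_0$, and let $r$ be the recorded law. For a positive law $q$ and a prefix $h$, put $Z(h)=q(h)/p_0(h)$. This is a martingale under $p_0$ with $Z(\varnothing)=1$.

**Gain and costs.** The worst world gain, trust cost and audit are

$$
\Gamma(q)=\min_{p:\,Y\sim r}\mathbb E_p\log Z=\sum_y r_y\log\min_{x:\,Y(x)=y}Z(x),\qquad D(q)=\mathrm{KL}(q\|p_0),\qquad B(q)=\mathrm{KL}(q\|\pi_q).
\tag{1}
$$

Here $\pi_q$ has the verdict law of $q$ and the conditional laws of $p_0$ given $Y$. These are the quantities of Anonymous (2026) for a partition channel.

**Assumption 2.1** (A fixed record)**.** The laws $w$ and $r$ are positive and distinct.

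This assumption holds throughout, except in Theorem 5.2. Constants $c,C>0$ may change between occurrences and depend only on $(w,r)$ unless stated otherwise. Expectations without a subscript are under $p_0$.

Define

$$
L=\frac{r_Y}{w_Y}-1,\qquad W(h)=\mathbb E[L\mid h],\qquad q_s=p_0(1+sL)\quad(0\le s\le1).
\tag{2}
$$

Write $\ell_-=\min L>-1$ and $\ell_+=\max L$. The law $q_s$ has zero audit, and $q_1$ is Jeffrey's update, which attains the largest possible gain $\mathrm{KL}(r\|w)$. Its token probabilities are

$$
q_1(a\mid h)=p_0(a\mid h)\,\frac{1+W(ha)}{1+W(h)}.
\tag{3}
$$

**Two ranks.** Let $\mathcal U_i\subset\mathbb R^{\Sigma_i}$ be spanned by the constants and the functions $a\mapsto W(ha)$ with $|h|=i-1$. The *value rank* is $\max_i\dim\mathcal U_i-1$. It is at most $d$ exactly when there are features $\psi_i:\Sigma_i\to\mathbb R^d$ with

$$
W(ha)=\kappa(h)+\langle\phi(h),\psi_i(a)\rangle.
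\tag{4}
$$

For example, this holds when independent tokens drive a probabilistic automaton with $d$ states, which then emits the verdict as a last token.

Let $H_i(k)$ be the dimension of the span of all products of $k$ elements of $\mathcal U_i$. This is the affine Hilbert function of the point set $\psi_i(\Sigma_i)$. For value rank at most $d$,

$$
H(k):=\max_iH_i(k)\le N_k+1,\qquad N_k=\binom{d+k}{k}-1.
$$

A law $q$ is a *correction of rank at most $\rho$* if there are maps $g_i:\Sigma_i\to\mathbb R^\rho$ and vectors $u(h)\in\mathbb R^\rho$ with

$$
q(a\mid h)\propto p_0(a\mid h)\exp\langle u(h),g_i(a)\rangle\qquad(|h|=i-1).
\tag{5}
$$

The dependence of $u$ on the prefix is unrestricted. Thus (5) includes rank $\rho$ adaptation of the output head (Hu et al., 2022) and any auxiliary network with $\rho$ outputs added linearly to the logits. If $p_0$ and $q$ both have softmax heads, then $q$ is a correction of rank at most the sum of their widths, counting an output bias as one coordinate.

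For one model let

$$
G_\rho(b,\beta)=\sup\{\Gamma(q):q\text{ has the form (5)},\ D(q)\le b,\ B(q)\le\beta\}.
$$

Let $\mathsf G_{d,\rho,T}(b,\beta)$ be the infimum of $G_\rho(b,\beta)$ over all models with length $T$, value rank at most $d$ and verdict law $w$. The alphabet sizes are unrestricted.

## 3 THE ATTAINABLE GAIN AT EVERY RANK

**Theorem 3.1** (The minimax rank law)**.** *Under Assumption 2.1, let $d\ge1$, $T\ge3$ and $0<b,\beta\le1$.*

*(i) If $\rho<d$, then $\mathsf G_{d,\rho,T}(b,\beta)=0$ for all $T\ge T_0$, where $T_0$ depends only on $(w,r)$.*

*(ii) If $d\le\rho<N_2$, then $\mathsf G_{d,\rho,T}(b,\beta)\asymp\min\{b^{1/2},\beta^{1/4},1/T\}$.*

*(iii) If $k\ge2$ and $N_k\le\rho<N_{k+1}$, then $\mathsf G_{d,\rho,T}(b,\beta)\asymp\min\{b^{1/2},\beta^{1/(2k+2)}\}$.*

*The lower constants depend only on $(w,r)$. The upper constants may also depend on $d$ and $k$. None depends on $b$, $\beta$ or $T$.*

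**Corollary 3.2** (The threshold for long sequences)**.** *For any $0<b,\beta\le1$, we have $\inf_{T\ge3}\mathsf G_{d,\rho,T}(b,\beta)>0$ if and only if $\rho\ge d(d+3)/2$.*

The lower bounds come from one construction, valid in every model.

**Theorem 3.3** (A correction that is safe on every sequence)**.** *There are $C_0\ge1$ and $\theta\in(0,1)$, depending only on $(w,r)$, with the following properties.*

*(a) Let $0<s\le1$ and $k\ge2$, and suppose $\epsilon:=C_0s^2\min\{C_0s,\theta\}^{k-1}\le cs$. Some correction of rank at most $H(k)-1$ satisfies*

$$
q\ge e^{-C\epsilon}q_s\ \text{ on all of }\Omega,\qquad B(q)\le\mathrm{KL}(q\|q_s)\le C\epsilon^2,\qquad D(q)\le Cs^2.
\tag{6}
$$

*In particular $\Gamma(q)\ge s\,\mathrm{KL}(r\|w)-C\epsilon$.*

*(b) For $0<s\le c$, some correction of rank at most $H(1)-1$ has $\Gamma(q)\ge cs-CTs^2$, $B(q)\le Cs^4$ and $D(q)\le Cs^2$.*

Truncating the logarithm of (3) leaves an error at each token, and a worst world can collect all $T$ errors. We instead track a slightly concave function of $W$. Its curvature pays for the truncation error at each step, and only its initial excess is lost. This requires the squared increment of $W$ as a feature, which is why (a) starts at $k=2$ (Appendix B).

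If the same features $\psi$ serve at all positions, the construction uses a single feature map $g$. With $s=1$ it also approximates the optimum of KL regularized reward maximization. That optimum is a Jeffrey update when the reward depends on $Y$, and the loss in the objective is a multiple of $\mathrm{KL}(q\|q_1)$ (Korbak et al., 2022).

No other choice of features saves even one dimension on the quadratic construction.

**Theorem 3.4** (The length obstruction)**.** *For all $d,n\ge1$ there is a model with length $4n+1$, value rank at most $d$ and verdict law $w$ in which every correction of rank below $d(d+3)/2$ has $\Gamma(q)\le Cd/n$. There is also $n_0=n_0(w,r)$ such that, for all $d\ge1$ and $\eta>0$, some such model of length $4n_0+1$ has $\Gamma(q)\le\eta$ for every correction of rank below $d$. Neither statement uses a budget.*

The number $d(d+3)/2$ is the dimension of the space of pairs formed by a vector and a symmetric matrix. Each pair defines a token law, with the vector as center and the positive part of the matrix as spread. Below this rank, some pair and its negative give laws with equal feature means. The reference then uses one law while the worst world uses the other, and the correction loses a fixed amount in each round (Appendix D).

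## 4 WHAT DECIDES THE RANK IN ONE MODEL

In (4), take the coordinates of $\psi_i$ to be a basis of $\mathcal U_i$ modulo constants. Call position $i$ *$K$-rich* if no nonzero polynomial of degree at most $K$ vanishes at all the slopes $\phi(h)$ with $|h|=i-1$. This does not depend on the basis. With at least $\binom{d_i+K}{K}$ prefixes, where $d_i=\dim\mathcal U_i-1$, it holds for all slope configurations outside a proper algebraic set.

**Theorem 4.1** (The Hilbert function law)**.** *Fix a model with a binary verdict.*

*(a) If $k\ge1$ and $\rho\ge H(k)-1$, then $G_\rho(b,\beta)\ge c'\min\{b^{1/2},\beta^{1/(2k+2)}\}$ for $0<b,\beta\le1$.*

*(b) If $K\ge1$, position $i$ is $K$-rich and $\rho<H_i(K)-1$, then $G_\rho(b,\beta)\le C'\min\{b^{1/2},\beta^{1/(2K)}\}$ for $0<b\le b_0$ and $\beta\ge0$.*

*The positive constants $c',C',b_0$ may depend on the model, the record and $K$.*

Fix $\alpha>1$ and put $k=\lceil\alpha\rceil-1$. Suppose some position with $H_i(k)=H(k)$ is $k$-rich. Parts (a) and (b) then show that the least rank with $\liminf_{b\downarrow0}G_\rho(b,b^\alpha)/\sqrt b>0$ is

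$$
\rho_{\min}(\alpha)=H(\lceil\alpha\rceil-1)-1.
\tag{7}
$$

In the module of Anonymous (2026), the corresponding rank counts the singular value orders below $\alpha$. Formula (7) has that form, with order $j$ occurring $H(j)-H(j-1)$ times. High orders need no weight ties here. They come from the logarithm of (3), and for generic features and slopes they survive small perturbations that preserve the dimensions $d_i$.

## 5 LARGE VALUE RANK AND RARE VERDICTS

The upper constants of Theorem 3.1 depend on $d$ and $k$. The next result is uniform in both. Fix $0<\gamma_0<\mathrm{KL}(r\|w)$. Let $\rho_*(d,\beta)$ be the least rank at which every model with value rank at most $d$ and verdict law $w$, of any length, has a correction with $\Gamma\ge\gamma_0$ and $B\le\beta$.

**Theorem 5.1** (The price of precision)**.** *For $d\ge8$ and $0<\beta\le\beta_0$,*

$$
\log\rho_*(d,\beta)\asymp\log\binom{d+K}{K},\qquad K=\lceil\log(1/\beta)\rceil.
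\tag{8}
$$

*The constants and $\beta_0$ depend only on $(w,r,\gamma_0)$. The lower bound holds for models of length three whose first two tokens are independent and uniform, even if only the logits of the second token are constrained.*

For $\log(1/\beta)\le\sqrt d$ this gives $\rho_*=d^{\Theta(\log(1/\beta))}$. Since the reference is uniform at the constrained position, the lower bound applies to the head width of any softmax network. Additional depth or full fine tuning does not avoid it.

These constants depend on the verdict laws, and the dependence can be severe. Consider a record stating that every output passes. Definition (1) still applies, with $\Gamma(q)=\log\min_{\rm pass}Z$. Conditioning on passing gives the supremum $\log(1/w_{\rm pass})$.

**Theorem 5.2** (Conditioning on a rare verdict)**.** *There are absolute constants $c,d_0>0$ with the following property. For each $d\ge d_0$ there is a model with length three, value rank at most $d$ and $w_{\rm pass}\ge1/d$ in which every correction with $\Gamma(q)\ge\log(1/w_{\rm pass})-1/32$ has rank at least $\exp(c\sqrt{d/\log d})$.*

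All these obstructions come from the exponential in (5). A head that multiplies the reference probabilities by an affine function of $\psi_i(a)$ represents (3) exactly with $d$ features.

## 6 SCOPE AND OUTLOOK

The constructions assume that $W$ is known and has the stated value rank exactly. They do not show that training finds the correction. The hard models use large alphabets, which in Theorem 3.4 grow with the length, so thresholds for a fixed vocabulary may be lower. Adapters inside a network are covered only through the rank of their effect on the logits.

The audit converses use positive worst world gain to bound $Z$ from below. We do not claim Theorem 5.1 for revisions constrained by the audit alone. Stochastic observation channels and approximate value rank remain open. We report no experiments.

## REFERENCES

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

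N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Audit frontiers and finite budget rank decisions under partial observations. Submitted to ICLR 2027, 2026.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

D. J. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

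N. Golowich, A. Liu and A. Shetty. Sequences of logits reveal the low rank structure of language models. Preprint, 2025.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

E. J. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.

R. C. Jeffrey. *The Logic of Decision*. University of Chicago Press, 1990.

T. Korbak, E. Perez and C. Buckley. RL with KL penalties is better viewed as Bayesian inference. *Findings of EMNLP*, 2022.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

S. Mudgal et al. Controlled decoding from language models. *ICML*, 2024.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

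G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

K. Yang and D. Klein. FUDGE: controlled text generation with future discriminators. *NAACL*, 2021.

Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

## A Related work

**Rank of an adaptation.** The closest work is Anonymous (2026), whose objective and budgets we use. Its module assumes a displacement that vanishes to second order and has no notion of sequence length. Our proofs do not use its theorems. Zeng & Lee (2024) and Conangla Planes (2026) bound the rank needed to reproduce a given network or attention map. Here the target is determined by a record, and the guarantee covers all compatible worlds.

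**Logit rank and guided decoding.** Yang et al. (2018) observed that mixtures escape the rank limit of a softmax. Golowich et al. (2025) study low rank structure in logits over whole continuations, whereas our ranks concern one token position. Formula (3) underlies guided decoding (Yang & Klein, 2021; Mudgal et al., 2024).

**Polynomials and matrix rank.** The count $\binom{d+k}{k}$ is the usual rank bound for an entrywise polynomial (Alon, 2009), used for attention by Alman & Song (2023). Lemma C.2 is a rectangular version of the flat limit analysis of Barthelmé & Usevich (2021). The spectral arguments of Appendix F follow the method of Razborov (2003) and Sherstov (2011).

**Martingales and topology.** Reading $Z$ as capital turns a worst world guarantee into a superhedging problem (Shafer & Vovk, 2001). Proving pathwise bounds with a concave potential is Burkholder's method (Burkholder, 1984; Foster et al., 2018), and the moment bound in Lemma B.1 is the classical energy inequality (Garsia, 1973). Lemma D.1 is a Radon type use of the Borsuk–Ulam theorem (Matoušek, 2003). The selector of Appendix D rests on the ε-net argument of Haussler & Welzl (1987).

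## B The correction and its guarantees

Put $\ell=\ell_+-\ell_-$, let $\mathcal F_i$ be generated by the first $i$ tokens, and define

$$
\Delta_i=W(x_{\le i})-W(x_{<i}),\qquad Q=\sum_{i=1}^T\big(\Delta_i^2+\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\big).
$$

**Lemma B.1** (From a pathwise bound to both costs)**.** *Suppose $|\log(q/q_s)|\le C_1\epsilon(1+Q)$ on $\Omega$. If $\epsilon\le c$, then $B(q)\le\mathrm{KL}(q\|q_s)\le C\epsilon^2$ and $D(q)\le C(s^2+\epsilon^2)$. The constants may also depend on $C_1$.*

*Proof.* Let $e_i\in[0,2\ell^2]$ be the $i$th summand of $Q$, and let $Q_i=\sum_{m\ge i}e_m$. Orthogonality of martingale increments gives $\mathbb E[Q_{i+1}\mid\mathcal F_i]\le2\ell^2$, so $\mathbb E[Q_i\mid\mathcal F_i]\le4\ell^2$. Also

$$
Q_i^j=\sum_{m\ge i}(Q_m^j-Q_{m+1}^j)\le j\sum_{m\ge i}e_mQ_m^{j-1}.
$$

Conditioning the $m$th term on $\mathcal F_m$ and inducting on $j$ yields $\mathbb E[Q_i^j\mid\mathcal F_i]\le j!\,(4\ell^2)^j$. Thus $Q$ has an exponential moment bounded independently of the model.

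Since $(e^v-1)^2\le v^2e^{2|v|}$, we get $\mathbb E(q/q_s-1)^2\le C\epsilon^2$ for $\epsilon\le c$. Both KL bounds follow from $\mathrm{KL}\le\chi^2$ and $q_s/p_0\le1+\ell_+$. Finally, $q_s$ has the reference conditionals given $Y$, so the chain rule gives $B(q)\le\mathrm{KL}(q\|q_s)$. □

*Proof of Theorem 3.3.* **The potential.** Take $c\le1$, so that $\epsilon\le s$. On $[\ell_-,\ell_+]$ define

$$
\Phi(v)=1+sv+\epsilon(\ell_+-v)(v-\ell_-).
$$

Fix a prefix $h$. Write $W=W(h)$, $W'=W(ha)$ and $\Delta=W'-W$, and put

$$
z_0=\Phi(W),\qquad z=\Phi(W)+\Phi'(W)\Delta=\Phi(W')+\epsilon\Delta^2.
$$

Then $z$ is affine in $W'$, its conditional mean is $z_0$, and $|z-z_0|\le(1+\ell)s|\Delta|$. Both $z$ and $z_0$ lie between

$$
z_-=1+s\ell_-\qquad\text{and}\qquad z_+=1+s(\ell_++2\ell^2).
$$

The number $\lambda=1-z_-/z_+$ is at most $Cs$. It is also at most its value $\theta<1$ at $s=1$.

**The logits.** The polynomial

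$$
R(v)=\frac{\lambda^{k-1}}{z_-}+\frac1{z_+}\sum_{j=0}^{k-2}\Big(1-\frac v{z_+}\Big)^j
$$

satisfies $0\le R(v)-1/v\le\lambda^{k-1}/z_-$ on $[z_-,z_+]$. Define

$$
f(a)=\frac{z-z_0}{z_0}-\frac1{z_0}\int_{z_0}^z(v-z_0)R(v)\,dv.
$$

This is a polynomial of degree at most $k$ in $W(ha)$. Hence $q(a\mid h)\propto p_0(a\mid h)e^{f(a)}$ is a correction of rank at most $H(k)-1$.

Replacing $R(v)$ by $1/v$ in this formula gives exactly $\log(z/z_0)$. For $C_0$ large enough, therefore,

$$
0\le\log\frac z{z_0}-f\le\frac{\lambda^{k-1}(z-z_0)^2}{2z_0z_-}\le Cs^2\lambda^{k-1}\Delta^2\le\frac{\epsilon\Delta^2}{z_+}.
$$

Since $\log(z-\epsilon\Delta^2)\le\log z-\epsilon\Delta^2/z_+$, we obtain

$$
\frac{\Phi(W')}{\Phi(W)}\le e^f\le\frac{\Phi(W')+\epsilon\Delta^2}{\Phi(W)}.
\tag{9}
$$

**Telescoping.** Let $V=\mathbb E[\Delta^2\mid h]$. Averaging (9) shows that the normalizer $\mathbb E[e^f\mid h]$ lies between $(\Phi(W)-\epsilon V)/\Phi(W)$ and $1$. Moreover $\Phi(W)-\epsilon V=\mathbb E[\Phi(W')\mid h]\ge z_-$. Thus

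$$
0\le\log\frac{Z(ha)}{Z(h)}-\log\frac{\Phi(W')}{\Phi(W)}\le\frac{\epsilon(\Delta^2+V)}{z_-}.
$$

Sum along a sequence. The value starts at $0$ and ends at $L$. Also $1\le\Phi(0)\le1+\epsilon\ell^2$ and $0\le\Phi(L)-(1+sL)\le\epsilon\ell^2$. Hence

$$
-C\epsilon\le\log(q/q_s)\le C\epsilon(1+Q).
$$

Lemma B.1 proves (6). By concavity, $\Gamma(q_s)=\mathbb E_r\log(1+sL)\ge s\,\mathrm{KL}(r\|w)$, which completes (a).

**The linear correction.** For (b), take $f(a)=sW(ha)$. Then

$$
\log Z(x)=sL-\sum_i\log\mathbb E[e^{s\Delta_i}\mid\mathcal F_{i-1}].
$$

Each term of the sum lies between $0$ and $Cs^2\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]$. Since $\mathbb E_rL=\mathbb EL^2>0$, we have $\Gamma(q)\ge s\,\mathbb EL^2-CTs^2$. Also $|\log(q/q_s)|\le Cs^2(1+Q)$, so Lemma B.1 applies with $\epsilon=s^2$. □

## C What a fine audit requires

**Lemma C.1** (Positive gain controls the logits)**.** *Let $\Gamma(q)>0$ and $s=\mathbb E_qL$. Then*

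$$
\Gamma(q)\le s\le\min\{\ell_+,\,C\sqrt{D(q)}\}.
$$

*Suppose also that, for every prefix $h$ of some fixed length, the reference law of $Y$ given $h$ is $w(1+t(h)L)$, with $|st(h)|\le1/2$. Then, averaging over these prefixes,*

$$
\mathbb E\big(\log Z(h)-\log(1+st(h))\big)^2\le CB(q).
\tag{10}
$$

*Proof.* Put $m_y=\min_{Y=y}Z$ and $\alpha_y=q(Y=y)/w_y$, so that $m_y\le\alpha_y\le1/w_y$. Jensen's inequality gives

$$
\Gamma(q)\le\mathbb E_r\log\alpha\le\log\mathbb E_r\alpha=\log(1+s)\le s.
$$

The bounds on $s$ follow from $L\le\ell_+$ and Pinsker's inequality.

Since $\sum_yr_y\log m_y>0$ and each $m_y$ is bounded above, each $m_y$ is at least $c$. Hence $Z(h)\ge c$ for all prefixes. Next,

$$
\pi_q(h)/p_0(h)=\mathbb E[\alpha_Y\mid h]=1+st(h)\in[1/2,3/2].
$$

Thus $U=\log(q(h)/\pi_q(h))\ge-C$. For such $U$ we have $Ue^U-e^U+1=\int_0^Uve^v\,dv\ge cU^2$. Data processing now gives

$$
B(q)\ge\mathbb E_{\pi_q}[Ue^U-e^U+1]\ge c\,\mathbb EU^2.\qquad\square
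$$

**Lemma C.2** (Rows of a logarithm)**.** *Fix finitely many $\kappa(h)\in\mathbb R$ and $\phi(h),\psi(a)\in\mathbb R^d$, and let $K\ge1$. Suppose no nonzero polynomial of degree at most $K$ vanishes at all the $\phi(h)$. Let $H_\psi$ be the dimension spanned by the functions $\psi^\nu$ with $|\nu|\le K$.*

*There are $\sigma_0,c_1>0$, depending on these data, with the following property. If $0<\sigma\le\sigma_0$ and $\mathcal S$ is a space of functions of $a$ that contains the constants and has $\dim\mathcal S<H_\psi$, then some row*

$$
a\mapsto\log\big(1+\sigma\kappa(h)+\sigma\langle\phi(h),\psi(a)\rangle\big)
$$

*has Euclidean distance at least $c_1\sigma^K$ from $\mathcal S$.*

*Proof.* Constants in this proof depend on the fixed data. Up to an additive constant, the row is $\log(1+\sigma\langle\phi_\sigma(h),\psi\rangle)$, where $\phi_\sigma=\phi/(1+\sigma\kappa)$.

The matrix $(\phi_\sigma(h)^\nu)_{h,\,|\nu|\le K}$ has full column rank at $\sigma=0$. For small $\sigma$ there are therefore bounded coefficients $\eta_\nu(h)$ with $\sum_h\eta_\nu(h)\phi_\sigma(h)^{\nu'}=\mathbf 1\{\nu=\nu'\}$ for $|\nu|,|\nu'|\le K$. Taylor expansion gives, for $1\le|\nu|\le K$,

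$$
\sum_h\eta_\nu(h)\log\big(1+\sigma\langle\phi_\sigma(h),\psi\rangle\big)=\frac{(-1)^{|\nu|-1}(|\nu|-1)!}{\nu!}\,\sigma^{|\nu|}\psi^\nu+O(\sigma^{K+1}).
$$

If all rows are within distance $e$ of $\mathcal S$, then every $\psi^\nu$ is within $C(e\sigma^{-K}+\sigma)$ of $\mathcal S$. The span of these functions contains a unit vector orthogonal to $\mathcal S$, and that vector has bounded coefficients in a fixed basis of monomials. Hence $C(e\sigma^{-K}+\sigma)\ge1$. Taking $\sigma_0$ small proves the lemma. □

*Proof of Theorem 4.1(b).* Consider a feasible correction with $\Gamma(q)>0$. For a binary verdict, every conditional verdict law is $w(1+tL)$ with $t=W/\mathbb EL^2$. Put $\sigma=s/\mathbb EL^2$. Since $s\le C\sqrt b$, both lemmas apply for $b\le b_0$.

By (5), each function $a\mapsto\log Z(ha)$ lies in the span of the constants and the coordinates of $g_i$. This span has dimension at most $\rho+1<H_i(K)$. Every prefix has positive reference probability, so (10) and Lemma C.2 give $\beta\ge c'\sigma^{2K}$. Now use $\Gamma(q)\le s$. □

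**Proposition C.3** (A hard model for the audit)**.** *For all $d,K\ge1$ there is a model with length three, value rank at most $d$ and verdict law $w$ in which every correction of rank below $N_K$ has $\Gamma(q)\le C_{d,K}B(q)^{1/(2K)}$.*

*Proof.* Draw $x$ and $y$ independently and uniformly from $\{-K,\dots,K\}^d$. The third token is the verdict, drawn from $w(1+tL)$ with $t=\gamma\langle x,y\rangle$. The mean of $t$ given $x$ is zero. Thus the verdict law is $w$, and the three positions have value ranks $0$, $d$ and $1$.

No nonzero polynomial of degree at most $K$ vanishes on the grid. Lemma C.2 therefore applies with $\phi=x$, $\psi=y$, $\kappa=0$ and $H_\psi=N_K+1$. Choose $\gamma>0$ so small that $\gamma\ell_+\le\sigma_0$ and $|t|\,\|L\|_\infty\le1/2$. If $\Gamma(q)>0$, the two lemmas give $B(q)\ge c_{d,K}(\gamma s)^{2K}$ and $\Gamma(q)\le s$. □

## D The length obstruction

### D.1 Two laws that the features cannot separate

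Let $0<\epsilon\le1/(144d)$. Let $\Lambda$ be a finite subset of the unit ball of $\mathbb R^d$ such that every point of the ball is at distance less than $\epsilon$ from $\Lambda$. For a real number $v$, write $v_\pm=\max\{\pm v,0\}$.

**Lemma D.1** (Antipodal token laws)**.** *Let $g:\Lambda\to\mathbb R^\rho$ with $\rho<N_2$. There are laws $\mu,p$ on $\Lambda$ and an affine function $\Delta$, with $|\Delta|\le2$ on $\Lambda$, such that*

$$
\mathbb E_\mu g=\mathbb E_pg,\qquad\mathbb E_p\Delta=0,\qquad\Delta\ge-2\epsilon\ \text{ on }\operatorname{supp}\mu,\qquad\mathbb E_\mu\Delta_++\mathbb E_p\Delta_+^2\ge\frac1{36d}.
$$

*If $\rho<d$, we can also require $\mathbb E_\mu\Delta_+\ge1/2$.*

*Proof.* For $z$ in the ball, let $\omega_z$ be the law on $\Lambda$ proportional to $(\epsilon-|z-a|)_+$. It is continuous in $z$ and is supported within $\epsilon$ of $z$.

Consider pairs $(v,M)$, with $v\in\mathbb R^d$ and $M$ a symmetric matrix, such that $|v|+\|M\|_{\rm op}=1$. They form a sphere of dimension $N_2-1$. Write $M=M_+-M_-$ for the spectral decomposition into positive and negative parts. With $\xi$ uniform on the unit sphere of $\mathbb R^d$, define

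$$
\mu_{v,M}=\mathbb E_\xi\,\omega_{v+M_+\xi}.
$$

The map $(v,M)\mapsto\mathbb E_{\mu_{v,M}}g$ is continuous. The Borsuk–Ulam theorem states that a continuous map from the $m$-sphere to $\mathbb R^m$ agrees at two antipodal points. Since $\rho\le N_2-1$, some $(v,M)$ gives equal feature means to

$$
\mu=\mu_{v,M}\qquad\text{and}\qquad p=\mu_{-v,-M}=\mathbb E_\xi\,\omega_{-v+M_-\xi}.
$$

For a unit vector $e$, set $\Delta(a)=\langle e,a\rangle-\mathbb E_p\langle e,\cdot\rangle$. This differs from $\langle e,a+v\rangle$ by at most $\epsilon$.

If $\|M\|_{\rm op}\le1/3$, take $e=v/|v|$. On the support of $\mu$ we have $\Delta\ge2|v|-1/3-2\epsilon\ge1/2$, which suffices.

Otherwise, after replacing $(v,M)$ by its negative if necessary, $M$ has an eigenvalue $-\lambda<-1/3$. Take a unit eigenvector $e$ with $\langle e,v\rangle\ge0$. Since $M_+e=0$, we have $\Delta\ge-2\epsilon$ on the support of $\mu$. Under $p$ we have $\Delta\ge\lambda\langle e,\xi\rangle-2\epsilon$, so

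$$
\mathbb E_p\Delta_+^2\ge\frac{\lambda^2}{2d}-4\epsilon\ge\frac1{36d}.
$$

If $\rho<d$, apply the theorem to the subsphere $M=0$, of dimension $d-1$. The first case then holds. □

### D.2 The model

Choose $\tau>1$ and $0<\tau'\le1$ such that $w(1+tL)$ is a positive law for $-\tau'\le t\le\tau$. This is possible because $w$ and $r=w(1+L)$ are positive. Put $\gamma=\tau'/10$ and require also $\epsilon\le\gamma$.

An *instruction* is a pair $(p',t')$, where $p'$ is a positive law on $\Lambda$ and $t'$ is affine with $\mathbb E_{p'}t'=0$ and $|t'|\le3\gamma$ on $\Lambda$. There is a finite set $\mathcal J$ of instructions with the following property. For every law $p$ and affine $t$ with $\mathbb E_pt=0$ and $|t|\le2\gamma$, some instruction in $\mathcal J$ satisfies

$$
p'>(1-\epsilon)p,\qquad|t'-t|<\epsilon\qquad\text{on }\Lambda.
\tag{11}
$$

Indeed, mixing $p$ with an $\epsilon/2$ share of the uniform law and recentering $t$ gives one such instruction. The conditions are open in $(p,t)$, which ranges over a compact set.

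Choose an integer $N$ with

$$
(N+1)^{N_2}(1-1/|\mathcal J|)^{\epsilon N}\le\epsilon.
\tag{12}
$$

The model has $n$ rounds followed by a verdict token. It starts *active*. An active round has four tokens.

1. The *key* is a uniformly random function from $[N]$ to $\mathcal J$.
2. The *selector* is uniform on $[N]$. The key maps it to an instruction $(p',t')$.
3. The *probe* $a\in\Lambda$ has law $p'$. Put $t=t'(a)$.
4. The *settlement* is "up" with probability $(t_++\epsilon)/\tau$, "down" with probability $(t_-+\epsilon)/\tau'$, and "stay" otherwise.

All three settlement probabilities are positive. After "up" or "down" the model is inactive, and the remaining round tokens are uniform and irrelevant. The verdict has law $w(1+\tau L)$ after "up", $w(1-\tau'L)$ after "down", and $w$ if the model is still active.

Before the verdict token, the conditional verdict law is always $w(1+t(h)L)$, and $W(h)=t(h)\,\mathbb EL^2$. In an active round, $t(h)$ is $0$ before the probe and $t'(a)$ after it. The settlement changes it to $\tau$, $-\tau'$ or $0$, which preserves its mean. Thus the verdict law is $w$. Keys and selectors have value rank zero, probes have value rank at most $d$, and the other positions have value rank at most one.

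### D.3 The loss in each round

Fix a correction of rank $\rho<N_2$. Put

$$
m_y=\min_{Y=y}Z,\qquad A=\mathbb E\,m_Y,\qquad s=\mathbb E[m_YL]/A\le\ell_+.
$$

Jensen's inequality and the martingale property give, for prefixes before the verdict,

$$
\Gamma(q)\le\log\big(A(1+s)\big),\qquad Z(h)\ge A(1+st(h)).
\tag{13}
$$

In particular $A\le1$ and $\Gamma(q)\le s$. We may assume $s>0$.

**Lemma D.2** (One round)**.** *Let $\epsilon\le c$ and $1\le P\le1+s$. If $Z\ge AP$ at every active prefix at the end of a round, then $Z\ge AP(1+\zeta-C\epsilon)$ at every active prefix at its start. Here $\zeta=cs^2/d$, and we may take $\zeta=cs$ if $\rho<d$.*

*Proof.* We work backward through the round.

**Settlement.** By (13) and the hypothesis, after a probe with value $t$ the ratio $Z/A$ is at least

$$
P+\frac{t_++\epsilon}{\tau}(1+s\tau-P)+\frac{t_-+\epsilon}{\tau'}(1-s\tau'-P).
$$

Since $P\le1+s$ and $\tau>1$, this gives

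$$
\frac Z{AP}\ge1+cst_+-C(t_-+\epsilon).
\tag{14}
$$

**Probe.** Apply Lemma D.1 to the features $g$ at this round's probe position. Let $j=(p',t')\in\mathcal J$ satisfy (11) for $(p,\gamma\Delta)$. The choice of $j$ depends on $g$ but not on the prefix.

Let $h$ be an active prefix whose selector has just chosen $j$, and put $F(a)=\log(Z(ha)/(AP))$. By (11) and (14),

$$
F(a)\ge cs\Delta(a)_+-C\epsilon\qquad\text{whenever }\Delta(a)\ge-2\epsilon.
$$

Consequently $\mathbb E_\mu F\ge cs\,\mathbb E_\mu\Delta_+-C\epsilon$ and $\mathbb E_pF_+^2\ge cs^2\,\mathbb E_p\Delta_+^2-C\epsilon$.

By (5), $F$ is affine in $g$, so $\mathbb E_pF=\mathbb E_\mu F$. Using $e^F\ge1+F+F_+^2/2$ and $s\le\ell_+$,

$$
\frac{Z(h)}{AP}=\mathbb E_{p'}e^F\ge(1-\epsilon)\Big(1+\mathbb E_\mu F+\tfrac12\mathbb E_pF_+^2\Big)\ge1+\zeta-C\epsilon.
\tag{15}
$$

**Selector and key.** Let $\tilde g$ be the features at the selector position. Halfspaces in $\mathbb R^\rho$ have VC dimension at most $\rho+1\le N_2$. By Sauer's lemma (Sauer, 1972), at most $(N+1)^{N_2}$ subsets of $[N]$ have the form $\{a:\langle u,\tilde g(a)\rangle<v\}$.

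Call a key *good* if every such subset with at least $\epsilon N$ elements contains a selector that the key maps to $j$. By (12) and a union bound, a fraction at least $1-\epsilon$ of the keys is good.

Let $X=AP(1+\zeta-C\epsilon)$ be the lower bound on $Z$ from (15), and fix a good key. The selectors after which $Z<X$ form a subset of the above type, and none of them is mapped to $j$. There are therefore fewer than $\epsilon N$ of them. Averaging over selectors and then over keys gives $Z\ge(1-\epsilon)^2X$ at the start of the round. □

*Proof of Theorem 3.4.* By (13), $Z\ge A$ at every active prefix at the end of round $n$. Suppose $C\epsilon\le\zeta/2$. Apply Lemma D.2 backward $n$ times, reducing $P$ to $1+s$ whenever it exceeds that value. This gives

$$
1=Z(\varnothing)\ge A\min\{1+s,\,1+n\zeta/2\}.
$$

Together with (13), it shows that $\Gamma(q)\le0$ whenever $n\zeta/2\ge s$.

For the first statement, build the model with $\epsilon=c'/(dn^2)$, where $c'$ is a small constant. If $s\le1/n$, then $\Gamma(q)\le1/n$. Otherwise $C\epsilon\le\zeta/2$ for $\zeta=cs^2/d$. Positive gain then requires $cns^2/(2d)<s$, so $\Gamma(q)\le s\le Cd/n$.

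For the second statement, use $\zeta=cs$ and $n_0=\lceil2/c\rceil$. Take $\epsilon$ so small that $C\epsilon\le c\eta/2$. Then $s\ge\eta$ implies $\Gamma(q)\le0$, while $s<\eta$ implies $\Gamma(q)<\eta$. □

## E The minimax frontier

*Proof of Theorem 3.1 and Theorem 4.1(a).* For $k\ge2$, apply Theorem 3.3(a) with

$$
s=c_1\min\{b^{1/2},\beta^{1/(2k+2)}\}.
$$

For a small $c_1=c_1(w,r)$ we have $\epsilon\le C_0s^2$ and $\epsilon\le(C_0s)^{k+1}$. Both budgets therefore hold, and $\Gamma(q)\ge s\,\mathrm{KL}(r\|w)/2$. For $k=1$, apply Theorem 3.3(b) with $s=c_1\min\{b^{1/2},\beta^{1/4},1/T\}$. This proves Theorem 4.1(a) and, since $H(k)-1\le N_k$, the lower bounds of Theorem 3.1.

For the upper bounds, any model can be lengthened by inserting alphabets with one letter. Lemma C.1 gives $\Gamma\le C\sqrt b$ in every model. Proposition C.3 with $K=k+1$ gives the audit term.

For $\rho<N_2$ and $T\ge5$, Theorem 3.4 with $n=\lfloor(T-1)/4\rfloor$ gives the term $Cd/T$. For $T\le4$ that term follows from $\Gamma\le\ell_+$. An infimum over models is at most the minimum of these three bounds.

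Part (i) follows from the second statement of Theorem 3.4, with $T_0=4n_0+1$, and the feasibility of $p_0$. Corollary 3.2 is then immediate. □

## F Bounds that are uniform in the value rank

In this appendix a matrix is an integral operator between spaces with uniform probability measures. Its squared Hilbert–Schmidt norm is thus its mean squared entry.

### F.1 Proof of Theorem 5.1

Constants here may also depend on $\gamma_0$. Factoring monomials shows that

$$
\binom{d+k+k'}{d}\le\binom{d+k}{d}\binom{d+k'}{d}.
$$

Hence changing $K$ by a constant factor changes the right side of (8) by at most a constant factor.

For the upper bound, apply Theorem 3.3(a) with $s=1$. Then $\epsilon=C_0\theta^{k-1}$, and some $k\le CK$ gives both $\Gamma\ge\gamma_0$ and $B\le\beta$. Thus $\rho_*\le N_k$.

**The model.** Let $K_0\ge8$ be an integer, chosen below. Put $n=\lfloor\min(d,K_0)/8\rfloor$ and $J=\lfloor K_0/(2n)\rfloor$. Let $N$ be the largest power of two that is at most $d/(2n)$, and let $\mathsf S$ be an $N\times N$ Hadamard matrix.

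The first two tokens $x=(\vartheta_i,u_i)_{i\le n}$ and $y=(\vartheta_i',v_i)_{i\le n}$ are independent and uniform on $(\mathbb Z_{2J}\times[N])^n$. The verdict token has law $w(1+tL)$, where

$$
t=-\frac\gamma n\sum_{i=1}^n\mathsf S(u_i,v_i)\cos\frac{\pi(\vartheta_i-\vartheta_i')}J,\qquad\gamma=\frac1{2\|L\|_\infty}.
$$

The mean of $t$ given $x$ is zero, and the value rank is at most $2nN\le d$.

Let $q$ have $\Gamma(q)\ge\gamma_0$ and $B(q)\le\beta$. By Lemma C.1, $\sigma=\gamma s$ lies in $[\gamma\gamma_0,1/2]$, and the matrix $\log Z(x,y)$ has mean squared distance at most $C\beta$ from $\log(1+st)$.

**The spectrum.** Expand

$$
-\log(1+st)=\sum_{j\ge1}\frac{\sigma^j}j\Big(\frac1n\sum_i\mathsf S(u_i,v_i)\cos\frac{\pi(\vartheta_i-\vartheta_i')}J\Big)^j.
$$

This matrix is block diagonal in the Fourier basis of $\mathbb Z_{2J}^n$. Compress it to the frequencies $\nu\in\{1,3,\dots,2J-1\}^n$.

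A power of the cosine has nonnegative Fourier coefficients, supported on frequencies of the same parity as the exponent. Only odd powers of each $\mathsf S(u_i,v_i)$ therefore contribute, and the block at $\nu$ is $\lambda_\nu\mathsf S^{\otimes n}$. Put $j=\sum_i\nu_i\le K_0$ and keep only the term with exponents $\nu_i$. Since $\nu_i!\le(2J)^{\nu_i}$ and $j!/K_0^j\ge e^{-K_0}$,

$$
\lambda_\nu\ge\frac{\sigma^j}j\,\frac{j!}{\prod_i\nu_i!}\,(2n)^{-j}\ge\frac{(\sigma/2)^j}j\,\frac{j!}{K_0^j}\ge\Big(\frac\sigma{2e^2}\Big)^{K_0}=:\lambda.
$$

The compression thus has $(JN)^n$ singular values, each at least $\lambda N^{-n/2}$.

It annihilates functions of $x$ alone, so the compression of $\log Z(x,y)$ has rank at most $\rho$. If $\rho\le(JN)^n/2$, the Eckart–Young theorem (Eckart & Young, 1936) gives $C\beta\ge\lambda^2/2$. This is false for $K_0=\lfloor c_1K\rfloor$, with $c_1$ a small constant and $\beta\le\beta_0$. Hence $\rho_*>(JN)^n/2$.

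**Counting.** Put $m=\min(d,K_0)$ and $M=\max(d,K_0)$. We have $J,N\ge4$, $J\ge K_0/(4n)$ and $N\ge d/(4n)$. Therefore $JN\ge M/n\ge8M/m$. Since $n\ge m/16$,

$$
\log\frac{(JN)^n}2\ge\frac m{24}\log\frac{8M}m\ge\frac1{24}\log\binom{d+K_0}{K_0}.
$$

This proves (8). □

### F.2 Proof of Theorem 5.2

Put $n=\lfloor d/2\rfloor$ and $\varphi(z)=\log(1+|z|)$ for $z\in\{0,1\}^n$, where $|z|$ is the Hamming weight. Constants here are absolute.

**A dual witness.** We use the following inequality from Nisan & Szegedy (1994). If a real polynomial $P$ takes values in an interval of length $I$ at the points $0,1,\dots,n$, and $|P'|\ge c_0>0$ somewhere on $[0,n]$, then $\deg P\ge\sqrt{c_0n/(c_0+I)}$.

Suppose a polynomial approximates $\varphi$ uniformly within $1/4$. Averaging over permutations gives a polynomial $P(|z|)$ of no larger degree with the same property. Then $P(1)-P(0)\ge\log2-1/2>0$, and $I\le\log(n+1)+1/2$. The degree is therefore at least an integer $k\ge c\sqrt{n/\log n}$.

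Linear programming duality gives a function $\chi$ on $\{0,1\}^n$, orthogonal to all polynomials of degree below $k$, with $\sum_z|\chi(z)|=1$ and $\sum_z\chi(z)\varphi(z)\ge1/4$.

Let

$$
\mathsf S=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

It has rank two, zero row and column sums, and operator norm $2^{-1/2}$. For $x,y\in[4]^n$ put $z_i=(1-\mathsf S(x_i,y_i))/2$ and $\Psi(x,y)=2^n\chi(z)$. For each $x$, a uniform $y$ makes $z$ uniform. Writing $\mathbb E_{\rm u}$ for the uniform average over $(x,y)$,

$$
\mathbb E_{\rm u}|\Psi|=1,\qquad\mathbb E_{\rm u}[\Psi\varphi]\ge1/4,\qquad\|\Psi\|_{\rm op}\le2^{-k/2}.
$$

For the last bound, expand $\Psi$ in the products $\prod_{i\in S}\mathsf S(x_i,y_i)$. The coefficients have modulus at most one and vanish for $|S|<k$. Distinct products have orthogonal row spaces and orthogonal column spaces, and the product for $S$ has norm $2^{-|S|/2}$.

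**The model.** Draw $x$ uniformly, and then draw $y$ with probability proportional to $(1+|\Psi|)/(1+|z|)$. The normalizer does not depend on $x$. The third token passes with probability $(1+|z|)/(n+2)$. The value rank is at most $2n\le d$, and $w_{\rm pass}\ge1/(n+2)\ge1/d$.

Let $\pi$ be the law of $(x,y)$ given a pass. Its density with respect to the uniform law is $(1+|\Psi|)/2$.

Suppose $\Gamma(q)\ge\log(1/w_{\rm pass})-\eta$ with $\eta=1/32$, and put $U=\log(q(x,y)/\pi(x,y))$. Then $U\ge-\eta$ and $\mathbb E_\pi e^U=1$. Jensen's inequality gives $\mathbb E_\pi U\le0$, so $\mathbb E_\pi|U|\le2\eta$. Also $\mathbb E_\pi U^2\le\eta^2+2\le3$.

The matrix $\mathsf A=\varphi+U$ differs from $\log Z(x,y)$ by a constant. By (5) it has rank at most $\rho+1$. Moreover,

$$
\mathbb E_{\rm u}[\Psi\mathsf A]\ge\tfrac14-2\,\mathbb E_\pi|U|\ge\tfrac18,\qquad\|\mathsf A\|_{\rm HS}\le\log(n+1)+\sqrt6.
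$$

Duality between the operator and trace norms gives

$$
\tfrac18\le2^{-k/2}\sqrt{\rho+1}\,\big(\log(n+1)+\sqrt6\big).
$$

Hence $\rho\ge\exp(c\sqrt{d/\log d})$ for all large $d$. □
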